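# The Value of Choosing Examples: Selection Capacity as Context Length

Claude

*Autonomous unpublished manuscript*

## Abstract

A score computed on examples chosen after seeing the data is biased, so the information spent on the choice is usually counted as a cost. We show that it is also a resource, and we determine its exchange rate. Suppose a pipeline spends $c$ nats to choose $k$ examples from a store of $n$, for a library of $e^\kappa$ tasks or prompts. The chosen examples are then worth

$$k^\star=\min\{k(1+c/\kappa),\ k^2/\kappa,\ n\}$$

random ones, in two senses. First, a black-box selection rule brings every frozen Bayesian in-context learner to total-variation error $O(\sqrt{\kappa/k^\star})$, which is minimax optimal. Second, an auditor who sees only the chosen examples, and does not trust the pipeline, can certify risk with slack $O(\sqrt{\kappa/k^\star})$. This is optimal among monotone certificates at every $c$, and among all certificates when $c$ is unrestricted. About $\sqrt{n\kappa}$ chosen examples therefore do the work of the whole store. We also find the exact Stein exponent for cherry-picked data on a finite alphabet, against composite nulls.

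## 1 Introduction

Li and Long [1] model prompt construction as adaptive data analysis. They prove that the score on $k$ selected examples can be biased by the square root of the pipeline's information divided by $k$. They also observe that a pipeline which shows only its successes defeats every useful surcharge depending only on $n$, $k$ and the confidence level. These results suggest keeping selection stable and logging what it does.

Bias, however, is an intermediate quantity. A user needs an accurate predictor, and an auditor needs a tight and valid bound on its risk. A large bias is compatible with both, provided it is accounted for precisely.

*How many random examples is a chosen context worth?*

We separate the complexity $\kappa$ of the library from the information $c$ spent on choosing examples. The first is a cost, while the second multiplies the context length. Against an alternative at distance $\epsilon$, a random example may supply only $\epsilon^2$ nats of evidence. An example chosen with a tilt of size $\eta$ supplies about $\eta\epsilon$ nats and uses about $\eta^2$ nats of capacity.

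| Analysis | Object | Result |
|---|---|---|
| Context capacity [1] | bias of the selected score | $\sqrt{(\kappa+c)/k}$, increasing in $c$ |
| Super-teaching [5] | two one-dimensional learners | a chosen subset beats the full sample |
| Lower-bound arguments [13] | size of one set | short proofs that reveal few elements |
| This paper | prediction error and certificate slack | $\sqrt{\kappa/k^\star}$, decreasing in $c$ |

Table 1: Position relative to adjacent theory.

**Contributions.** First, we prove the rate $\sqrt{\kappa/k^\star}$ for every frozen learner with log-loss regret $\kappa$ (Theorem 4.1). Second, we attain it with a certificate that needs no log of the search (Theorem 4.2). Third, we prove matching lower bounds, with the exact constant in a regime where the rate is $\kappa/k$ (Theorem 4.3). Fourth, we compute exactly how much evidence a cherry-picked fraction of a sample can carry (Theorem 4.4).

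Section 3 gives the model and Section 4 the bounds. Section 5 combines prediction and certification under misspecification. Appendix A states the limitations, Appendix B contains the proofs, and Appendix C attributes the tools.

## 2 Related work

**Information and selection bias.** Mutual information bounds the bias of a selected statistic [2, 3], and [1] develops this for prompts. Those bounds apply to our selectors too. We study prediction error and certificate slack, which they do not determine.

**Teaching and data selection.** Zhu [4] designs teaching sets for conjugate Bayesian learners. Ma et al. [5] prove faster rates from subset selection for a Gaussian mean estimator and a one-dimensional margin classifier, using a teacher who knows the target. Hanneke et al. [6] study selection for particular empirical risk minimizers. Bayesian coresets [7] reweight examples, which a plain context cannot do. Risk bounds for retrieval treat specific learners, such as linear regression [8] and nearest neighbors [9]. Our rule is a randomized sign version of the reducible-loss heuristic of Mindermann et al. [10]. We analyze it for arbitrary likelihoods, under the Bayesian view of in-context learning [11], and the selector does not know the task.

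**Evidence from an untrusted selector.** Set lower-bound protocols [12] let a prover show that a set is large by exhibiting a rare member. The closest work is that of Chaidos et al. [13], who certify a count to relative accuracy $\epsilon$ by revealing order $1/\epsilon$ elements at fixed confidence. Theorem 4.2 for one prompt, binary loss and $\eta=1$ is essentially their phenomenon, which also appears in DNF approximations of majority [14]. Strategic sample selection is studied in [15, 16], and [16] shows that anticipated selection can benefit an evaluator. Other verification models give the verifier its own random sample [17, 18].

To our knowledge, the capacity law, its lower bounds and the exact exponent are new.

## 3 Setup

The store is $S=(Z_1,\dots,Z_n)\sim P^n$. A public seed $\omega$ is independent of $S$ and known to everyone before any choice is made. All maps are measurable and logarithms are natural unless marked otherwise.

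**Definition 3.1 (Selection capacity).** A *selector* maps $(S,\omega)$ and private randomness to a list $I$ of at most $k$ distinct indices. It has *capacity at most* $c\in[0,\infty]$ if $\mathrm I(I;S\mid\omega)\le c$ under every data law considered.

For prediction, $Z=(X,Y)$ with $Y$ countable. A task $\theta\in\Theta$ is a conditional law $p_\theta(y\mid x)$. With an arbitrary input law it defines $P_\theta$. Write

$$d(f,g)=\mathbb E_X\,\mathrm{TV}\big(f(\cdot\mid X),g(\cdot\mid X)\big).$$

Acting on $f$ instead of $p_\theta$ costs at most $2d(f,p_\theta)$ under any loss in $[0,1]$.

**Definition 3.2 (Frozen learner).** A learner maps each context $C$ to a predictor $f_C(y\mid x)$. It has *regret* $\kappa$ if, for every $\theta$ and every finite sequence $z_1,\dots,z_m$,

$$\prod_{i\le m} f_{z_{<i}}(y_i\mid x_i)\ \ge\ e^{-\kappa}\prod_{i\le m}p_\theta(y_i\mid x_i).\tag{1}$$

A Bayesian posterior predictive satisfies (1) whenever each task has prior mass at least $e^{-\kappa}$, because the left side is its marginal likelihood. The learner is not told that its context was selected.

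For certification, fix a library of $M$ prompts with losses $\ell_t\in[0,1]$ and risks $L(t)=\mathbb E_P\ell_t(Z)$. The auditor receives a prompt, indices, and the true items at those indices.

**Definition 3.3 (Selection-proof certificate).** A function $B(\omega,t,I,Z_I)$ is *valid at level* $\delta$ if, for every $P$,

$$\mathbb P\big(L(t)\le B(\omega,t,I,Z_I)\ \text{ for all }t\text{ and all }|I|\le k\big)\ge1-\delta.$$

It has *slack* $\epsilon$ *at capacity* $c$ if each $t$ has a selector of capacity at most $c$ that achieves $B\le L(t)+\epsilon$ with probability at least $1-\delta$, for every $P$. It is *monotone* if it depends on $Z_I$ only through the losses $\ell_t(Z_i)$ and is nondecreasing in each.

Validity thus covers every pipeline, including one that knows $P$ and searches without limit. The capacity bound concerns only the selector that attains the slack.

**Running example.** Publish a long list of random batches of $k$ indices. The pipeline reports the first batch on which its prompt makes no mistake. The selected score is zero, whatever the risk. But the batch's position in the list is about $(1-L)^{-k}$, and a constant-factor error in that position changes the inferred risk by only $O(1/k)$.

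## 4 Main bounds

### 4.1 Prediction from chosen examples

> **Algorithm 1: Tilted scan.**
> **Input:** a frozen learner, a reference predictor $g$, and a tilt $\eta\in(0,1]$.
> 1. Start with the empty context $C_1$.
> 2. For $i=1,\dots,k$, append $Z_i$ with probability $(1+\eta)/2$ if $g(Y_i\mid X_i)>f_{C_i}(Y_i\mid X_i)$, and with probability $(1-\eta)/2$ otherwise. Call the result $C_{i+1}$.
> 3. Return $C=C_J$, with $J$ uniform on $\{1,\dots,k\}$.

**Theorem 4.1 (Chosen demonstrations).** *Let the learner have regret $\kappa$, let $P=P_\theta$, and let $g$ be independent of $Z_1,\dots,Z_k$. Algorithm 1 has capacity at most $k\eta^2$, and*

$$\mathbb E\,d(f_C,p_\theta)\le\frac{\kappa}{\eta k}+2\,\mathbb E\,d(g,p_\theta).$$

*If $n\ge2k$ and $g$ is the same learner run on a uniformly random proper prefix of $Z_{k+1},\dots,Z_n$, then*

$$\mathbb E\,d(f_C,p_\theta)\le\frac{\kappa}{\eta k}+2\sqrt{\frac\kappa n}.$$

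*Proof idea.* Each step adds evidence for the true task in proportion to the current error, where a random example is only guaranteed to add its square. Inequality (1) caps the total evidence at $\kappa$ (Appendix B.2).

The rule uses only the learner's output probabilities. At $\eta=1$, a context of length $\sqrt{n\kappa}$ attains the full-store rate.

### 4.2 Certification from chosen examples

Let $\omega$ be a list of batches $(i_{j,1},\dots,i_{j,k})$, $j\ge1$, with independent uniform entries in $[n]$. Put $u=\log(2M/\delta)$ and

$$W_j(t)=\prod_{r=1}^k\big(1-\eta\,\ell_t(Z_{i_{j,r}})\big),\qquad
B_j(t)=\frac1\eta\left[1-\Big(\frac{e^{-u}W_j(t)}{j}\Big)^{1/k}\right]+\sqrt{\frac u{2n}}.$$

The certificate for $(t,I)$ is the infimum of $B_j(t)$ over batches contained in $I$, or $1$ if there are none.

**Theorem 4.2 (Chosen evidence).** *For every $\eta\in(0,1]$, this certificate is monotone and valid at level $\delta$. Let $N=\lceil(u+1)e^{k\eta^2}\rceil$ if $\eta\le1/2$, and $N=\infty$ otherwise. With probability at least $1-\delta$, every prompt $t$ has a batch $j\le N$ with*

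$$B_j(t)\le L(t)+\frac{u+\log(2u+2)}{\eta k}+\sqrt{\frac{2u}n}.$$

*Choosing that batch uses capacity at most $\log N$.*

*Proof idea.* For i.i.d. nonnegative $W_j$, the maximum of $W_j/j$ is comparable to $\mathbb EW_1$, however skewed their law is. Given the store, that mean determines the full-store score (Appendix B.3).

For illustration, take $M=k=64$, $\delta=0.05$, $n=2000$, binary losses and a store error of $0.20$. The surcharge $0.236$ computed in [1] gives a certified risk near $0.436$. With $\eta=1$, a perfect batch at its expected position $0.8^{-64}\approx1.6\times10^6$ certifies $0.337$.

### 4.3 Sharpness

Let $\mathsf{Pred}$ be the best value of $\max_\theta\mathbb E\,d(f_{Z_I},p_\theta)$ over selectors of capacity at most $c$. Here the learner is Bayesian with a uniform prior, and we take the worst input law and family of $M$ tasks.

Let $\mathsf{Cert}$ be the best slack at capacity $c$ and level $\delta=0.01$, for the worst library of $M$ prompts. Let $\mathsf{Cert}^{\rm mon}$ be the same quantity for monotone certificates.

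**Theorem 4.3 (Exchange rate).** *Let $M\ge4$, $\kappa=\log M\le k\le n$, and $c\in[0,\infty]$. Put $k^\star=\min\{k(1+c/\kappa),k^2/\kappa,n\}$. Up to universal constants,*

$$\mathsf{Pred}\ \asymp\ \mathsf{Cert}^{\rm mon}\ \asymp\ \sqrt{\frac\kappa{k^\star}}
=\max\left\{\frac{\kappa}{\sqrt{k(\kappa+c)}},\ \frac\kappa k,\ \sqrt{\frac\kappa n}\right\}.$$

*If $c\ge k$, then also $\mathsf{Cert}\asymp\kappa/k+\sqrt{\kappa/n}$.*

*If $c=\infty$, $\log(k\log n)=o(\kappa)$, $\kappa=o(k)$ and $k^2=o(n\kappa)$, then $\mathsf{Pred}$ and $\mathsf{Cert}^{\rm mon}$ both equal $(1+o(1))\kappa/k$.*

At $c=0$ this is the rate $\sqrt{\kappa/k}$ of [1]. Each further $\kappa$ nats of selection is worth another $k$ examples, until either the context or the store is exhausted. The lower bounds also show that stability has a cost: a selector with $c=O(\kappa)$ improves the worst-case rate by at most a constant factor. The proof is in Appendix B.4.

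### 4.4 The exact evidence in a cherry-picked sample

Let the alphabet be finite. Let $Q$ be a strictly positive law and $\mathcal P$ a nonempty compact set of strictly positive laws. Fix $\alpha\in(0,1)$.

A test accepts or rejects each triple $(\omega,I,Z_I)$ with $|I|\le\alpha n$. A store *passes* if some $I$ is accepted. Let $\beta_n$ be the infimum of $\sup_{P\in\mathcal P}\mathbb P_P(\text{pass})$ over tests with $\mathbb P_Q(\text{pass})\ge1/2$.

For a nonnegative measure $s\le Q$ of total mass $|s|<1$, define

$$G_P(s)=\mathrm{KL}(Q\|P)-(1-|s|)\,\mathrm{KL}\Big(\frac{Q-s}{1-|s|}\,\Big\|\,P\Big).$$

This is the evidence in the store minus the evidence left after $s$ is removed.

**Theorem 4.4 (Stein's lemma under cherry-picking).**

$$\lim_{n\to\infty}-\frac1n\log\beta_n=E(\alpha):=\max_{r\le Q,\ |r|\le\alpha}\ \min_{P\in\mathcal P}\ \max_{s\le r}\ G_P(s).$$

*For a simple null $\mathcal P=\{P\}$,*

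$$E(\alpha)=\mathrm{KL}(Q\|P)-(1-\alpha)\min_{R:\ (1-\alpha)R\le Q}\mathrm{KL}(R\|P),$$

*where $R$ ranges over probability laws. For every $\mathcal P$,*

$$\lim_{\alpha\downarrow0}\frac{E(\alpha)}\alpha=\max_R\min_{P\in\mathcal P}\mathbb E_R\Big(\log\frac{Q}{P}\Big)_+\ \ge\ \min_{P\in\mathcal P}\mathrm{TV}(Q,P).$$

A random fraction $\alpha$ has exponent $\alpha\min_P\mathrm{KL}(Q\|P)$, which is locally quadratic in the distance to the null. A small chosen fraction has an exponent linear in that distance.

For a simple null, the chosen examples retain the entire full-store exponent exactly when $(1-\alpha)P\le Q$. To refute an error rate of $0.21$ when the truth is $0.20$, showing $1/21$ of the store loses nothing in the exponent. The proof is in Appendix B.5.

## 5 Application: certified in-context learning under misspecification

Let the learner have regret $\kappa=\log M$ on $M$ tasks, and let $P$ be arbitrary. Given a target $\theta$ and a threshold $\tau\ge0$, scan $Z_1,\dots,Z_m$. Append $Z_i$ exactly when

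$$f_{\theta,i}(Y_i\mid X_i)<e^{-\tau}p_\theta(Y_i\mid X_i),$$

where $f_{\theta,i}$ is the predictor before item $i$. Deploy $f_{\theta,J}$ with $J$ uniform on $[m]$. Define the shortfall $s_{\theta,i}=(1-f_{\theta,i}/p_\theta)_+$, taken to be zero where $p_\theta=0$.

**Theorem 5.1 (Distribution-free steering).** *The scan keeps at most $\min\{m,\kappa/\tau\}$ examples. With probability at least $1-\delta$, for all $\theta$ and all $a\ge1$,*

$$\frac1m\sum_{i\le m}\mathbb E_{Z\sim P}\,s_{\theta,i}(Z)^a\le\tau^a+\frac{\kappa+\log(M/\delta)}m.$$

Write $\mathrm{err}(f)=1-\mathbb E_Pf(Y\mid X)$ for the error of a sampled answer.

**Corollary 5.2.** *Each statement holds with probability at least $1-3\delta$, with risks averaged over $J$.*

*(i) Take $\tau=0$ and $m=k$, and apply Theorem 4.2 with $\eta=1$ to $\ell_\theta=1-p_\theta(y\mid x)$. For every $\theta$ and $j$, the deployed error is at most $B_j(\theta)+2u/k$. For the best $\theta$ and $j$, this certificate is at most*

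$$\min_\theta\mathrm{err}(p_\theta)+O\big(u/k+\sqrt{u/n}\big).$$

*(ii) Suppose $P=P_{\theta}$ for some task $\theta$. Take $\tau=\kappa/k$ and $m=n$, and target the maximum-likelihood task. The context has at most $k$ examples, and the excess Brier risk is at most*

$$8(\kappa/k)^2+40\log(M/\delta)/n.$$

In (i), the auditor can replay the scan and check the certificate from $2k$ examples. No such guarantee holds for random contexts. If $P(Y=1)=0.9$ and the two tasks predict $1$ with probabilities $1-10^{-6}$ and $1/2$, the posterior converges to the second task, whose error is $1/2$.

In (ii), selection turns a $\kappa/k$ learning curve into $(\kappa/k)^2+\kappa/n$. Both rates are optimal, by Jensen's inequality and the binary-label instance in Appendix B.4.

## 6 Conclusion

Prediction and certification obey the same law: $k$ examples chosen with $c$ nats are worth $\min\{k(1+c/\kappa),k^2/\kappa,n\}$ random ones. Capacity spent on the prompt and capacity spent on the examples therefore act in opposite directions, and should be reported separately. Cherry-picking makes the raw score misleading, yet with the right accounting it yields certificates of optimal order.

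## A Limitations

Inequality (1) must hold on selected sequences. It is exact for Bayesian learners and an idealization for trained transformers. The prediction lower bounds concern the Bayesian learner; one designed to decode a message hidden in the selection could do better. The gain does not extend to log loss in the worst case: the last prediction instance in Appendix B.4 forces excess log loss of order $\kappa/k$.

The certificate assumes that the pipeline cannot fabricate or reorder store items. It reduces what the auditor must see, while the pipeline still evaluates the whole store. Our batch search takes time exponential in $c$. Efficient searches for the counting case appear in [13].

For $\kappa\ll c\ll k$, the capacity-dependent lower bound is proved only for monotone certificates. We do not know whether it holds for all certificates.

## B Proofs

### B.1 Auxiliary inequalities

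We use the inequalities of Hoeffding, Chernoff and Pinsker, the bound $\mathrm{KL}\le\chi^2$, and the method of types [19]. We also use $\mathrm I(A;B)\le\mathbb E\,\mathrm{KL}(P_{A\mid B}\|\nu)$, valid for every fixed law $\nu$.

**Lemma B.1.** *If an event has probability at most $q<1$ under $P_A\otimes P_B$, its probability under $P_{A,B}$ is at most $(\mathrm I(A;B)+\log2)/\log(1/q)$. The same holds with both the product law and the information conditioned on $\omega$.*

This is data processing for relative entropy, applied to the indicator of the event.

**Lemma B.2.** *If the learner has regret $\kappa$ and $Z_1,\dots,Z_m\sim P_\theta$ are independent, then*

$$\frac1m\sum_{i\le m}\mathbb E\,d(f_{Z_{<i}},p_\theta)\le\sqrt{\frac{\kappa}{2m}}.$$

*Proof.* Taking expected logarithms in (1) shows that the expected conditional relative entropies sum to at most $\kappa$. Apply Pinsker's and Jensen's inequalities. □

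**Lemma B.3.** *Let $A\subseteq\{0,1\}^n$ be a nonempty union of $N\ge2$ decreasing events, each depending on at most $k$ coordinates. Let $\phi(p)$ be its probability under independent Bernoulli$(p)$ coordinates. On $[1/4,1/2]$,*

$$\frac{d}{dp}\sqrt{\log(N/\phi(p))}\le2\sqrt k.$$

*Proof.* Let the events be $A_j$, with coordinate sets $I_j$. For $x\in A$, let $J(x)$ be the first $j$ with $x\in A_j$.

The function $h_i(x)=\mathbf 1\{x\in A,\ i\notin I_{J(x)}\}$ is nondecreasing in $x_i$. Indeed, if $h_i(x)=1$, raising $x_i$ preserves membership in $A_{J(x)}$ and cannot create membership in an earlier decreasing event. Hence $\mathbb E[h_i(x)(p-x_i)]\le0$.

Put $T_j=\sum_{i\in I_j}(p-x_i)$. Differentiating the product measure gives

$$-p(1-p)\phi'(p)=\mathbb E\Big[\mathbf 1_A\sum_i(p-x_i)\Big]\le\mathbb E[\mathbf 1_AT_J]\le\phi(p)\,\mathbb E\big[\max_jT_j\mid A\big].$$

By Jensen's inequality and Hoeffding's lemma, for every $\lambda>0$,

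$$\lambda\,\mathbb E[\max_jT_j\mid A]\le\log(N/\phi)+\lambda^2k/8.$$

So this conditional mean is at most $\sqrt{(k/2)\log(N/\phi)}$. The derivative in the lemma is therefore at most $\sqrt{k/2}/(2p(1-p))\le2\sqrt k$. □

### B.2 Proof of Theorem 4.1

Given $S$, $g$ and the earlier decisions, each decision is a Bernoulli$((1\pm\eta)/2)$ bit. Its relative entropy from a fair bit is at most $\eta^2$. The list $I$ is a function of these bits and the independent index $J$, so the chain rule bounds the capacity by $k\eta^2$.

Condition on $g$. Write $f_i=f_{C_i}$ and $A_i=\{(x,y):g(y\mid x)>f_i(y\mid x)\}$. Item $i$ is kept with probability $a_i(Z_i)$, where $a_i=(1-\eta)/2+\eta\mathbf 1_{A_i}$. Define

$$\Delta_i=\mathbb E_X\sum_y\mathbf 1_{A_i}(X,y)\big(p_\theta(y\mid X)-f_i(y\mid X)\big).$$

Adding and subtracting $g$ gives

$$\Delta_i\ge d(g,f_i)-d(g,p_\theta)\ge d(f_i,p_\theta)-2d(g,p_\theta).\tag{2}$$

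Let $R_i=f_i(Y_i\mid X_i)/p_\theta(Y_i\mid X_i)$ if item $i$ is kept, and $R_i=1$ otherwise. Since $Z_i$ is independent of the past,

$$\mathbb E[R_i\mid\text{past}]\le1+\mathbb E_X\sum_ya_i\,(f_i-p_\theta)=1-\eta\Delta_i\le e^{-\eta\Delta_i}.$$

The first inequality only adds the nonnegative terms with $p_\theta=0$. Thus $\prod_iR_ie^{\eta\Delta_i}$ has mean at most one.

Inequality (1), applied to the kept sequence, gives $\prod_iR_i\ge e^{-\kappa}$. Hence $\mathbb E\exp(\eta\sum_i\Delta_i)\le e^\kappa$, and Jensen's inequality gives $\mathbb E\sum_i\Delta_i\le\kappa/\eta$. Averaging (2) proves the first bound. The second follows from Lemma B.2 with $m=n-k\ge n/2$. □

### B.3 Proof of Theorem 4.2

Condition on $S$ and fix $t$. Let $\widehat L=n^{-1}\sum_i\ell_t(Z_i)$. The $W_j$ are i.i.d. with mean $F=(1-\eta\widehat L)^k$. If $F=0$, every $W_j$ vanishes and both events sought below hold trivially. Otherwise put $V=W_1/F$, so that $\mathbb EV=1$.

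*Validity.* We have

$$\mathbb P(\exists j:\ W_j/j>e^uF)\le\sum_{j\ge1}\mathbb P(e^{-u}V>j)\le e^{-u}.$$

Outside this event, $B_j(t)\ge\widehat L+\sqrt{u/(2n)}$ for all $j$. Over the draw of $S$, the right side is at least $L(t)$ except with probability $e^{-u}$, by Hoeffding's inequality. A union bound over prompts gives total failure probability $2Me^{-u}=\delta$. Monotonicity is immediate from the formula.

*Slack.* Put $x=1/(2u+2)$. We claim that $\mathbb E\min\{V,Nx\}\ge1/2$. This is clear if $N=\infty$. If $\eta\le1/2$, each factor of $W_1$ has mean at least $1/2$ and variance at most $\eta^2/4$, so $\mathbb EV^2\le e^{k\eta^2}\le2Nx$. The claim then follows from $(v-b)_+\le v^2/(4b)$ with $b=Nx$. Therefore

$$\sum_{j\le N}\mathbb P(V\ge jx)=\mathbb E\min\{\lfloor V/x\rfloor,N\}\ge\frac1{2x}-1=u.$$

By independence, some $j\le N$ has $W_j/j\ge xF$, except with probability $e^{-u}$. The selector takes the first such batch, or batch $1$ if there is none. For such a batch, $e^{-v}\ge1-v$ gives

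$$B_j(t)\le\widehat L+\frac{u+\log(1/x)}{\eta k}+\sqrt{\frac u{2n}}.$$

Also $\widehat L\le L(t)+\sqrt{u/(2n)}$ except with probability $e^{-u}$. A union bound over prompts proves the slack. Given $\omega$, the selector has at most $N$ outputs, which bounds its capacity. □

### B.4 Proof of Theorem 4.3

**Upper bounds.** For prediction, suppose first that $c\le\kappa$ or $n<2k$. Then $k^\star\le2k$, and a random prefix suffices by Lemma B.2. Otherwise use Theorem 4.1 with $\eta=\min\{1,\sqrt{c/k}\}$.

For certification, $u=\log(200M)\le5\kappa$ and $\log(u+2)\le2\kappa$. If $c<4\kappa$, use Hoeffding's bound on the first $k$ items, and return $1$ on any other selection. Otherwise use Theorem 4.2 with $\eta=\min\{1/2,\sqrt{c/(2k)}\}$. Then $\log N\le k\eta^2+\log(u+2)\le c$.

**Lower bounds for prediction.** Let $X$ be uniform on $\{\pm1\}^M$ and $p_\theta(y\mid x)=(1+\epsilon yx_\theta)/2$, where $y=\pm1$ and $\epsilon\le1/2$. Let $w$ be the posterior on the selected context. Since $|\sum_{\theta'}w_{\theta'}X_{\theta'}|\le1$,

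$$d(f_{Z_I},p_\theta)=\frac\epsilon2\,\mathbb E_X\Big[1-X_\theta\sum_{\theta'}w_{\theta'}X_{\theta'}\Big]=\frac\epsilon2(1-w_\theta).\tag{3}$$

Define

$$\xi_i=Y_i\Big(X_{i,\theta}-\frac1{M-1}\sum_{\theta'\ne\theta}X_{i,\theta'}\Big).$$

Under $P_\theta$ these variables are independent, lie in $[-2,2]$, and have mean $\epsilon$. For $z=\pm1$ we have $\log(1+\epsilon z)=\frac12\log(1-\epsilon^2)+z\operatorname{artanh}\epsilon$. The arithmetic–geometric mean inequality therefore gives

$$\frac{1-w_\theta}{w_\theta}\ge(M-1)\exp\Big(-\operatorname{artanh}(\epsilon)\sum_{i\in I}\xi_i\Big).$$

Since $\operatorname{artanh}\epsilon\le1.1\epsilon$ and $\log(M-1)\ge0.79\kappa$,

$$w_\theta\ge\tfrac12\quad\Longrightarrow\quad\sum_{i\in I}\xi_i\ge\frac{2\kappa}{3\epsilon}.\tag{4}$$

Three choices of $\epsilon$ give the three terms.

1. Take $\epsilon=\kappa/(4k)$. The threshold in (4) exceeds $2k$, so (3) is always at least $\epsilon/4$.
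2. For finite $c$, take $\epsilon=\kappa/(8\sqrt{k(\kappa+c)})$. For a fixed $I$, the threshold exceeds the mean by at least $5\sqrt{k(\kappa+c)}$. By Hoeffding's inequality it is reached with probability at most $e^{-3(\kappa+c)}$. Lemma B.1 gives $\mathbb P(w_\theta\ge1/2)\le1/3$, so (3) has mean at least $\epsilon/6$.
3. Take $\epsilon=\sqrt{\kappa/(4n)}$ and $\theta$ uniform. Comparison with the uniform law gives $\mathrm I(\theta;S)\le n\epsilon^2$. Draw $\hat\theta$ from $w$. Lemma B.1 gives $\mathbb Ew_\theta=\mathbb P(\hat\theta=\theta)\le3/4$, so (3) has mean at least $\epsilon/8$.

**Lower bounds for all certificates.** Let $m=\lfloor\log_2M\rfloor\ge\max\{2,\kappa/2\}$. Use prompts $\sigma\in\{0,1\}^m$ with losses $\ell_\sigma(x,y)=\mathbf 1\{y\ne\sigma_x\}$, padding the library with copies.

Under $P_\sigma$, the input $X$ is uniform on $[m]$. With probability $\gamma$ the item is *marked* and $Y=\sigma_X$. Otherwise $Y$ is a fair coin. Marks are not observed. The risk of prompt $\sigma$ under $P_{\sigma'}$ is

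$$L_{\sigma'}(\sigma)=\frac{1-\gamma}2+\frac\gamma m\,d_H(\sigma,\sigma'),\tag{5}$$

where $d_H$ is Hamming distance. A Hamming ball of radius $m/20$ has at most $2^{0.29m}$ points. Suppose a valid certificate has slack $\epsilon>0$.

*The term $\kappa/k$.* Take $\gamma=m/(160k)$, and suppose $\epsilon\le\gamma/20$. Build all the stores $S_\sigma$ from the same inputs, marks and coins, and use a common seed. Let $I_\sigma$ be the selection for prompt $\sigma$ on $S_\sigma$. Let $D_\sigma\subseteq[m]$ be the set of inputs of its marked items.

Given $S_\sigma$, each item is marked with probability at most $2\gamma$. The selector does not see marks, so $\mathbb E|D_\sigma|\le2\gamma k=m/80$.

Let $H$ consist of those $\sigma$ for which:

- the validity event holds on $S_\sigma$;
- the selected certificate is at most $L_\sigma(\sigma)+\epsilon$;
- $|D_\sigma|\le m/20$.

By Markov's inequality, $\mathbb E|H|\ge0.73\cdot2^m$.

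Group $H$ by the pair $(D_\sigma,\sigma|_{D_\sigma})$. There are at most $2^{0.29m}2^{m/20}$ groups. If $\sigma$ and $\sigma'$ share a group, then $S_{\sigma'}$ agrees with $S_\sigma$ on $I_\sigma$. The same certificate for prompt $\sigma$ is thus available in $S_{\sigma'}$, and validity there gives $L_{\sigma'}(\sigma)\le L_\sigma(\sigma)+\epsilon$. By (5), $d_H(\sigma,\sigma')\le m/20$.

Each group therefore lies in one ball, and $|H|\le2^{0.63m}<0.73\cdot2^m$ always. This contradiction proves $\epsilon>m/(3200k)$.

*The term $\sqrt{\kappa/n}$.* We may assume $\epsilon\le1/20$. Take $\gamma=20\epsilon$ and $\sigma$ uniform. Let $\hat\sigma$ be the prompt with the smallest certificate over all selections. Validity, the slack and (5) give $d_H(\hat\sigma,\sigma)\le m/20$ with probability at least $0.98$. Since $\mathrm I(\sigma;S)\le n\gamma^2$, Lemma B.1 yields

$$n\gamma^2\ge(0.98\cdot0.71\,m-1)\log2\ge0.13\,m.$$

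**The capacity term for monotone certificates.** Let $c<\infty$, $Z\in\{0,1\}^M$ and $\ell_t(z)=z_t$. Let $P_p$ have independent Bernoulli$(p)$ coordinates. We may assume $0<\epsilon\le1/8$. Call $(t,I)$ *accepted* if its certificate is below $1/2$.

Under $P_{1/2}$, any acceptance violates validity. Let $q_t(\omega)$ be the conditional probability that some $I$ is accepted for $t$. These events are independent across $t$ given $\omega$, so $\mathbb E[1-e^{-\sum_tq_t}]\le0.01$. Thus $\sum_tq_t\le0.1$ with probability at least $0.89$. For uniform $t$, it follows that $q_t(\omega)\le1/(2M)$ with probability at least $0.69$.

Under $P_{1/2-2\epsilon}$, the selector's choice is accepted with probability at least $0.99$. Apply Markov's inequality to its conditional failure probability and its conditional information. We obtain a pair $(\omega,t)$ for which:

- $q_t(\omega)\le1/(2M)$;
- the selector's choice is accepted with probability at least $0.9$;
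- $\mathrm I(I;S)\le10c$.

Fix this pair and put $N=\lceil e^{100(c+1)}\rceil$. Let $\nu$ be the marginal law of $I$, and let $a(S)$ be the $\nu$-mass of the selections accepted on $S$. The event $\{I\text{ accepted},\ a(S)<1/N\}$ has product probability at most $1/N$. By Lemma B.1, its true probability is at most $0.1$. Hence $\mathbb P(a(S)\ge1/N)\ge0.8$.

A menu of $N$ independent draws from $\nu$ then contains an accepted selection with probability at least $0.8(1-e^{-1})>1/2$. Fix a menu with this property, and let $\phi(p)$ be its acceptance probability under $P_p$. We have $\phi(1/2-2\epsilon)\ge1/2$ and $\phi(1/2)\le1/(2M)$.

By monotonicity, Lemma B.3 applies and gives

$$4\epsilon\sqrt k\ge\sqrt{\log(2NM)}-\sqrt{\log(2N)}\ge\frac{\kappa}{2\sqrt{\log(2NM)}}.$$

Since $\log(2NM)\le100(\kappa+c)$, we conclude that $\epsilon\ge\kappa/(80\sqrt{k(\kappa+c)})$.

**Exact constants.** Theorems 4.1 and 4.2 with $\eta=1$ give the upper bounds.

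For prediction, use no input and $Y\in\{0,1\}^M$. Under task $\theta$, set $Y_\theta=1$ and let the other coordinates be independent Bernoulli$(1-\epsilon)$. The posterior is uniform on the coordinates that equal $1$ throughout the context.

Choose $\epsilon$ so that $(M-1)(1-\epsilon)^k=16k\log n$. The assumptions give $\epsilon=(1-o(1))\kappa/k$. By a Chernoff bound and a union bound over $k$-subsets, every context leaves at least $8k\log n$ tasks, except with probability $n^{-k}$. The predictor then gives mass $\epsilon(1-w_\theta)=(1-o(1))\epsilon$ to the impossible event $Y_\theta=0$.

For monotone certification, use the laws $P_p$ above. Under $P_0$, the slack condition implies that, with probability at least $0.98$ over $\omega$, at least $M/2$ prompts have a selection whose all-zero losses certify $\epsilon$. Under $P_p$ with $p>\epsilon$, each such prompt independently causes a violation with probability at least $(1-p)^k$. Validity forces $M(1-p)^k\le1$. Hence $\epsilon\ge1-e^{-\kappa/k}=(1-o(1))\kappa/k$. □

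### B.5 Proof of Theorem 4.4

For $0\le r\le q\le1$, put

$$b(q,r)=q\log q-r\log r-(q-r)\log(q-r).$$

This function is continuous and nondecreasing in $q$, and $\binom{nq}{nr}=e^{nb(q,r)+o(n)}$ uniformly. Write $q_a,q'_a,p_a$ for the masses of letter $a$ under $Q,Q',P$. For a measure $r\le Q$ with $|r|\le\alpha$, define

$$\Psi_P(r)=\min_{Q'\ge r}\Big\{\mathrm{KL}(Q'\|P)+\sum_a\big[b(q_a,r_a)-b(q'_a,r_a)\big]_+\Big\},$$

where $Q'$ ranges over probability laws.

**Step 1: $\Psi_P(r)=\max_{s\le r}G_P(s)$.** Let $s\le r$, $Q'\ge r$ and $\gamma=1-|s|$. Expanding the logarithms gives

$$\mathrm{KL}(Q'\|P)+\sum_a\big[b(q_a,s_a)-b(q'_a,s_a)\big]=G_P(s)+\gamma\,\mathrm{KL}\Big(\frac{Q'-s}\gamma\,\Big\|\,P\Big).\tag{6}$$

The bracket is nonpositive when $q'_a\ge q_a$. Otherwise it increases in $s_a$, with derivative $\log\frac{q_a-s_a}{q'_a-s_a}$. In both cases it is at most the corresponding term of $\Psi_P(r)$. Thus $\Psi_P(r)\ge G_P(s)$.

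For the reverse inequality, set $s_a(\gamma)=\min\{r_a,(q_a-\gamma p_a)_+\}$. The continuous function $\gamma+|s(\gamma)|$ equals $|r|<1$ at $0$ and is at least $1$ at $1$. Choose $\gamma$ where it equals $1$, and let $Q'=s+\gamma P$. Each letter falls into one of three cases:

- If $q_a-\gamma p_a>r_a$, then $s_a=r_a\le q'_a<q_a$.
- If $0\le q_a-\gamma p_a\le r_a$, then $q'_a=q_a$.
- If $q_a-\gamma p_a<0$, then $s_a=0$ and $q'_a>q_a$.

In every case $q'_a\ge r_a$, and the term of $\Psi_P(r)$ equals the bracket in (6). The last term of (6) vanishes, so $\Psi_P(r)\le G_P(s)$.

The identity also shows that $\Psi_P(r)$ is jointly continuous in $(P,r)$.

**Step 2: achievability.** Fix $r$. Put $k_a=\lfloor(nr_a-n^{2/3})_+\rfloor$ and $m_a=\lceil nq_a-n^{2/3}\rceil$. For each letter $a$, the seed independently *admits* each $k_a$-subset of $[n]$ with probability $\min\{1,n/\binom{m_a}{k_a}\}$.

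Accept if, for every $a$, the shown items include an admitted set consisting entirely of letter $a$. This needs at most $\sum_ak_a\le\alpha n$ items.

Under $Q$, every letter occurs at least $m_a$ times with probability tending to one. Each letter then lacks an admitted set with probability at most $e^{-n}$. So the store passes with probability tending to one.

Let $\rho_a=k_a/n$. A store of type $Q'$ can pass only if $Q'\ge\rho$. By independence across letters and a union bound within each, it passes with probability at most

$$\prod_a\min\Big\{1,\ n\binom{nq'_a}{k_a}\Big/\binom{m_a}{k_a}\Big\}
=\exp\Big(-n\sum_a[b(q_a,\rho_a)-b(q'_a,\rho_a)]_++o(n)\Big).$$

There are polynomially many types, and each has $P^n$-probability at most $e^{-n\mathrm{KL}(Q'\|P)}$. Hence $\mathbb P_P(\text{pass})\le e^{-n\Psi_P(\rho)+o(n)}$, uniformly in $P$. Since $\rho\to r$ and $\mathcal P$ is compact, the exponent $\min_P\Psi_P(r)$ is achieved.

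**Step 3: converse.** Take any tests with $\mathbb P_Q(\text{pass})\ge1/2$. There are polynomially many store types and letter counts of selections. So there are types $Q_n\to Q$ and measures $r_n\le Q_n$, with $|r_n|\le\alpha$, having the following property. With probability $e^{-o(n)}$ over the seed and a uniform store of type $Q_n$, the store contains an accepted selection with letter counts $nr_n$. From any subsequence, pass to a further one along which $r_n\to r$.

Fix $P\in\mathcal P$ and $Q'\ge r$. Choose types $Q'_n\to Q'$ with $Q'_n\ge r_n$. For each letter that is more frequent in $Q_n$ than in $Q'_n$, erase a uniformly random set of its occurrences, of the surplus size. Fill the erased positions with the missing letters in uniformly random order.

This procedure is symmetric under permutations. The result is therefore a uniform store of type $Q'_n$, independent of the seed. A given selection with counts $nr_n$ is untouched with probability

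$$\prod_{a:\ q'_{n,a}<q_{n,a}}\binom{nq'_{n,a}}{nr_{n,a}}\Big/\binom{nq_{n,a}}{nr_{n,a}}
=\exp\Big(-n\sum_a[b(q_a,r_a)-b(q'_a,r_a)]_++o(n)\Big).$$

An untouched selection is still accepted. Type $Q'_n$ has probability $e^{-n\mathrm{KL}(Q'\|P)+o(n)}$ under $P$. Optimizing over $Q'$ and $P$ bounds the exponent by $\min_P\Psi_P(r)\le E(\alpha)$.

**Step 4: the special forms.** For a simple null, $E(\alpha)=\max_{s\le Q,\,|s|\le\alpha}G_P(s)$. Write $Q-s=\gamma R$. Reducing $\gamma$ to $1-\alpha$ preserves $\gamma R\le Q$ and does not increase $\gamma\,\mathrm{KL}(R\|P)$. This gives the stated formula.

Finally, $G_P(s)=\sum_as_a\log(q_a/p_a)+O(|s|^2)$ uniformly in $P$, which gives the slope at zero. Taking $R=Q$ and using $q(\log(q/p))_+\ge(q-p)_+$ gives the total-variation bound. □

### B.6 Proofs for Section 5

*Proof of Theorem 5.1.* Fix $\theta$. Let $R_i=f_{\theta,i}(Y_i\mid X_i)/p_\theta(Y_i\mid X_i)$ if item $i$ is kept, and $R_i=1$ otherwise. By (1), $\prod_iR_i\ge e^{-\kappa}$. Every kept item has $R_i<e^{-\tau}$, which bounds their number.

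Put $v_i=\mathbb E[1-R_i\mid Z_{<i}]$. Then $\mathbb E\prod_iR_ie^{v_i}\le1$, so $\sum_iv_i\le\kappa+\log(M/\delta)$ except with probability $\delta/M$.

On an item that would be kept, $s_{\theta,i}^a\le s_{\theta,i}=1-R_i$. On any other item, $s_{\theta,i}\le\tau$. Hence $\mathbb E_Ps_{\theta,i}^a\le\tau^a+v_i$. A union bound over $\theta$ finishes the proof. □

*Proof of Corollary 5.2.* For (i), note that $p_\theta-f_{\theta,i}\le s_{\theta,i}$. Theorem 5.1 with $a=1$ bounds the deployed error by $\mathrm{err}(p_\theta)+2u/k$. Combine this with the two events of Theorem 4.2.

For (ii), let $\hat\theta$ maximize the likelihood, and define

$$H^2(\theta')=\mathbb E_X\sum_y\big(\sqrt{p_{\theta'}}-\sqrt{p_\theta}\big)^2.$$

Markov's inequality for the square root of the likelihood ratio gives $\mathbb P(\hat\theta=\theta')\le e^{-nH^2(\theta')/2}$. So $H^2(\hat\theta)\le2\log(M/\delta)/n$ with probability at least $1-\delta$.

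Write $f=f_{\hat\theta,i}$ and $s=s_{\hat\theta,i}$. At each input,

$$\mathrm{TV}(f,p_{\hat\theta})^2=\Big(\sum_yp_{\hat\theta}\,s\Big)^2\le\sum_yp_{\hat\theta}\,s^2\le2\sum_yp_\theta\,s^2+2\sum_y\big(\sqrt{p_{\hat\theta}}-\sqrt{p_\theta}\big)^2.$$

The last sum also bounds $\mathrm{TV}(p_{\hat\theta},p_\theta)^2$. Therefore

$$\mathbb E_X\mathrm{TV}(f,p_\theta)^2\le4\,\mathbb E_Ps^2+6H^2(\hat\theta).$$

The excess Brier risk is $\mathbb E_X\sum_y(f-p_\theta)^2\le2\,\mathbb E_X\mathrm{TV}(f,p_\theta)^2$. Average over $i$ and apply Theorem 5.1 with $a=2$, which holds for all targets simultaneously. □

## C Scope and Relation to Existing Bounds

**Provenance of each result.** Lemma B.2 is the standard risk bound for averaged Bayesian predictors [20]. Theorem 4.1 combines it with Scheffé sets [22] and a likelihood-ratio supermartingale. Theorem 5.1 adapts to probabilistic predictors the classical compression of a mistake-bounded learner by its mistakes [23].

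Theorem 4.2 extends the counting idea of [12, 13] to soft weights. Its weight-to-position ratio resembles the Poisson functional representation [24]. Lemma B.3 adapts Kane's argument [21] to events on few coordinates. The $\sqrt{\kappa/n}$ lower bounds are ordinary Fano arguments.

We know of no earlier counterpart to the capacity-dependent lower bounds, the $\kappa/k$ bound against arbitrary auditors, or the variational formula of Theorem 4.4.

**The certified object.** The gap bounds of [1] concern the difference between risk and selected score. Their cherry-picking remark concerns surcharges that ignore which examples were shown. Both remain true here. Our certificate uses the position of the shown batch in a public list, which lets it cancel the bias up to the much smaller term $O(\sqrt{\kappa/k^\star})$.
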